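# A DIRECT PROOF OF THE POWER INFORMATION BOUNDS FOR BAYES DECISIONS

Claude

*Autonomous unpublished manuscript*

Morales and Vajda determined the attainable bounds between the Bayes error of an experiment with $n<\infty$ states and its residual power or adjoint power entropies. We prove these bounds for both families and all powers $\alpha>0$ at once, using only Jensen's inequality and the decomposition of an ordered distribution into uniform ones. The formulas for the average inaccuracies follow. So do the bounds for the Bayes risk when all wrong decisions have losses in a given positive interval, and these bounds are attained within that class of losses. We also prove that for $n\ge3$ the power $\alpha=2$ uniquely minimizes, in each family, the average inaccuracy of estimating the Bayes error and risk. This conclusion was previously drawn from numerical evidence. For the Bayes error with $n=2$ it is false.

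*Keywords:* power entropies, adjoint power entropies, quadratic entropy, Bayes error, Bayes risk, Fano inequality

*Classification:* 62C10, 62B10

## 1. INTRODUCTION

The uncertainty of a distribution $p=(p_1,\dots,p_n)$ is often measured by a sum

$$H(p)=\sum_{i=1}^n\phi(p_i),\tag{1}$$

where $\phi$ is continuous and strictly concave on $[0,1]$ and $\phi(0)=\phi(1)=0$. The *power entropies* of Havrda and Charvát [3] and the *adjoint power entropies* of Morales and Vajda [7] correspond respectively to

$$\phi_\alpha(t)=\frac{t-t^\alpha}{\alpha-1}\quad\text{and}\quad\tilde\phi_\alpha(t)=\phi_\alpha(1-t),\qquad\alpha>0,\tag{2}$$

with $\phi_1(t)=-t\ln t$. At $\alpha=2$ both give the quadratic entropy.

For the Shannon entropy, the largest residual entropy compatible with a given Bayes error is described by Fano's inequality. The smallest was found by Kovalevsky [6] and Baladová [1]; see also Tebbe and Dwyer [11] and Feder and Merhav [2]. Morales and Vajda [7] obtained both bounds for all the functions (2) in their Theorems 4.1 and 4.2. From these they derived the average inaccuracies of the bounds (Theorems 5.1 and 5.2) and bounds for general losses (Theorems 6.1 and 6.2).

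Their lower bound is reached in three steps. First, a majorization theorem of Vajda and Vašek [12] gives the least entropy of a single distribution with a given error. Next, this minimum is seen to be piecewise concave and is replaced by its convex envelope. Finally, the envelope is identified by examining an explicit sequence, separately for each family. The minimum for a single distribution is also the starting point in [2], and the later treatments of related entropies by Sason and Verdú [10] and Rioul [9] again rely on majorization.

The proof of Theorem 4.1 below omits the first two steps. An ordered posterior is a mixture of $n$ fixed uniform distributions. The error is linear in the mixing weights and the entropy is concave in them, so only these $n$ distributions matter. The third step is replaced by the identity $\phi(t)/t=\int_0^1\phi'(st)\,\mathrm ds$, which settles both families together.

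The decomposition itself is classical. The closest uses known to us are by Pinelis [8, proof of Lemma 10], who used the same weights to compare the Bayes error with a sum of total variation distances, and by Hledík, Sokolowski and Tkačik [4], who reduce to flat posteriors in a Shannon entropy problem. Our argument for the upper bound is the usual one by Jensen's inequality.

Vajda and Zvárová [13] compared the average accuracies of the quadratic and Shannon entropies. The optimality of $\alpha=2$ among all powers was inferred in [7] from tables and graphs, and we know of no earlier proof. We prove it for $n\ge3$ by two standard devices, Peano kernels and comparison at a single change of sign (cf. Karlin and Novikoff [5]).

Sections 2 and 3 describe the model. The results of [7] listed above are proved in Theorems 4.1, 5.1 and 6.1, with the corrections explained in Remarks 4.1 and 6.1. The optimality results are Theorem 5.2 and Corollary 6.1. Only they use the Appendix.

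## 2. DECISION MODEL

Let $\Theta=\{1,\dots,n\}$ with $n\ge2$. An experiment $\mathcal E$ consists of a prior on $\Theta$ and conditional distributions of an observation on an arbitrary measurable space. Let $P$ be the marginal distribution of the observation, and let $\pi_x$ be the posterior given the value $x$. For a loss function $L:\Theta\times\Theta\to[0,\infty)$ and a distribution $p$, the *prior Bayes loss* and *prior Bayes error* are

$$L_B(p)=\min_j\sum_iL(i,j)p_i,\qquad e_B(p)=1-\max_ip_i.$$

The *Bayes risk*, *Bayes error* and *residual entropy* are

$$R_B(\mathcal E)=\int L_B(\pi_x)\,\mathrm dP,\qquad e_B(\mathcal E)=\int e_B(\pi_x)\,\mathrm dP,\qquad H(\mathcal E)=\int H(\pi_x)\,\mathrm dP.$$

The uniform distribution $u_k$ on $\{1,\dots,k\}$ has error and entropy

$$c_k=1-1/k,\qquad a_k=k\phi(1/k).$$

We write $c=c_n$. All Bayes errors lie in $[0,c]$.

## 3. REDUCTION TO ZERO-ONE LOSS

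Fix $0<L^-\le L^+$. Denote by $\mathcal L$ the class of loss functions with $L(i,i)=0$ and $L^-\le L(i,j)\le L^+$ for $i\ne j$. Such a function is called *constant with value $\lambda$* if $L(i,j)=\lambda$ for all $i\neq j$.

**Lemma 3.1.** For $L\in\mathcal L$,

$$L^-e_B(p)\le L_B(p)\le L^+e_B(p),\qquad L^-e_B(\mathcal E)\le R_B(\mathcal E)\le L^+e_B(\mathcal E).$$

For the constant loss with value $\lambda$ we have $L_B=\lambda e_B$ and $R_B=\lambda e_B$.

*Proof.* The sum $\sum_iL(i,j)p_i$ lies between $L^-(1-p_j)$ and $L^+(1-p_j)$, and equals $\lambda(1-p_j)$ for the constant loss. Minimize over $j$, then integrate. □

## 4. INFORMATION BOUNDS FOR THE BAYES ERROR

From now on $\phi$ is one of the functions (2). Since

$$\phi_\alpha'''(t)=\alpha(2-\alpha)t^{\alpha-3},\qquad\tilde\phi_\alpha'''(t)=\alpha(\alpha-2)(1-t)^{\alpha-3},\tag{3}$$

there are two cases.

**(I)** $\phi'$ is concave. This holds for $\phi_\alpha$ with $\alpha\ge2$ and for $\tilde\phi_\alpha$ with $\alpha\le2$.

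**(II)** $\phi'$ is strictly convex. This holds for $\phi_\alpha$ with $\alpha<2$ and for $\tilde\phi_\alpha$ with $\alpha>2$.

For $0\le e\le c$ put

$$\mathcal H^+(e)=\phi(1-e)+(n-1)\,\phi\Big(\frac e{n-1}\Big),\tag{4}$$

$$\mathcal H^-(e)=\begin{cases}a_ne/c&\text{in case (I)},\\[4pt] a_k+\dfrac{a_{k+1}-a_k}{c_{k+1}-c_k}\,(e-c_k),\quad c_k\le e\le c_{k+1},&\text{in case (II)}.\end{cases}\tag{5}$$

**Theorem 4.1.** Every experiment with $e_B(\mathcal E)=e$ satisfies

$$\mathcal H^-(e)\le H(\mathcal E)\le\mathcal H^+(e).$$

For each $e\in[0,c]$, every value in this interval is attained. Both bounds increase continuously and strictly from $0$ to $a_n$, and they coincide only at $e=0$ and $e=c$.

*Proof.* (a) The points $(c_k,a_k)$, the first of which is $(0,0)$, lie on the graph of

$$G(e)=\frac{\phi(1-e)}{1-e}=\int_0^1\phi'\big(s(1-e)\big)\,\mathrm ds.$$

In case (I), $G$ is concave and so lies above its chord $\mathcal H^-$. In case (II), $G$ is convex, and hence so is its inscribed polygon $\mathcal H^-$. In both cases $\mathcal H^-$ is convex and $\mathcal H^-(c_k)\le a_k$.

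(b) Let $p(x)$ be $\pi_x$ arranged in decreasing order, and put $p_{n+1}(x)=0$. Telescoping gives

$$p(x)=\sum_{k=1}^nw_k(x)\,u_k,\qquad w_k(x)=k\big(p_k(x)-p_{k+1}(x)\big)\ge0.\tag{6}$$

Summing the coordinates shows that $\sum_kw_k(x)=1$. The first coordinate then shows that $e_B(\pi_x)=\sum_kw_k(x)c_k$. By the concavity of $H$ and by (a),

$$H(\mathcal E)\ge\int\sum_kw_k(x)\,a_k\,\mathrm dP\ge\int\sum_kw_k(x)\,\mathcal H^-(c_k)\,\mathrm dP\ge\mathcal H^-(e).$$

The distribution $q=\int p(x)\,\mathrm dP$ has $q_1=1-e$. Jensen's inequality, applied first over $x$ and then over $q_2,\dots,q_n$, gives $H(\mathcal E)\le H(q)\le\mathcal H^+(e)$.

(c) Take finitely many distributions $p^{(j)}$ on $\Theta$ and a random index $J$, and draw $Z$ from $p^{(J)}$. Let the state $\theta$ be uniform and independent of $(J,Z)$. If one observes $J$ and $\theta-Z$ modulo $n$, the posterior is a cyclic shift of $p^{(J)}$. Thus every convex combination of points $(e_B(p),H(p))$ is attained by an experiment.

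The distribution $(1-e,\frac e{n-1},\dots,\frac e{n-1})$ gives the upper bound. Combinations of the points $(c_k,a_k)$ give the lower bound, and combining the two gives all intermediate values.

(d) The function $\mathcal H^+$ is strictly concave, with zero derivative at $c$. The function $\mathcal H^-$ is convex, and positive on $(0,c]$. Both are continuous and join $(0,0)$ to $(c,a_n)$. The last assertion follows. □

**Remark 4.1.** For $\phi=\phi_\alpha$ and $\phi=\tilde\phi_\alpha$ this gives Theorems 4.1 and 4.2 of [7]. The case labels in formula (53) of [7] are misprinted. The division at $\alpha=2$ in (5) agrees with the proof given there.

The next well-known statement is needed only for decisions without data in Section 6. Put $H^+=\mathcal H^+$ and

$$H^-(e)=k\phi(1-e)+\phi\big(1-k(1-e)\big),\qquad c_k\le e\le c_{k+1}.$$

**Theorem 4.2.** The maximum and minimum of $H(p)$ over all distributions with $e_B(p)=e$ are $H^+(e)$ and $H^-(e)$. Both increase continuously and strictly from $0$ to $a_n$.

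*Proof.* The maximum was found in (b) and (c) above. For the minimum, minimize $H$ over the compact set of distributions with all $p_i\le1-e$. A minimizer cannot have two coordinates in $(0,1-e)$, because by strict concavity a small transfer between them, in one of the two directions, would lower $H$. Hence it is a permutation of $(1-e,\dots,1-e,1-k(1-e),0,\dots,0)$, which has error $e$ and entropy $H^-(e)$.

The pieces of $H^-$ meet at the points $(c_k,a_k)$. On $(c_k,c_{k+1})$ the derivative $k[\phi'(1-k(1-e))-\phi'(1-e)]$ is positive, since $1-k(1-e)<1-e$. □

## 5. ACCURACY OF THE INFORMATION BOUNDS

Let $e^-$ be the inverse of $\mathcal H^+$ and $e^+$ the inverse of $\mathcal H^-$. Given $H(\mathcal E)=h$, the Bayes error ranges over $[e^-(h),e^+(h)]$. The *average inaccuracies* considered in [7] are

$$AI(H|e_B)=\frac1c\int_0^c(\mathcal H^+-\mathcal H^-)\,\mathrm de,\qquad AI(e_B|H)=\frac1{a_n}\int_0^{a_n}(e^+-e^-)\,\mathrm dh.$$

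Put $I^\pm=\int_0^c\mathcal H^\pm(e)\,\mathrm de$ and $\Phi(t)=\int_0^t\phi(s)\,\mathrm ds$. For the functions (2) these primitives are

$$\Phi_\alpha(t)=\frac1{\alpha-1}\Big(\frac{t^2}2-\frac{t^{\alpha+1}}{\alpha+1}\Big),\qquad\Phi_1(t)=\frac{t^2}4-\frac{t^2\ln t}2,\qquad\tilde\Phi_\alpha(t)=\Phi_\alpha(1)-\Phi_\alpha(1-t).$$

**Theorem 5.1.** We have $c\,AI(H|e_B)=a_n\,AI(e_B|H)=I^+-I^-$, where

$$I^+=\Phi(1)+n(n-2)\Phi(1/n),\qquad I^-=\begin{cases}ca_n/2&\text{in case (I)},\\[4pt]\displaystyle\sum_{k=1}^{n-1}\frac{a_k+a_{k+1}}{2k(k+1)}&\text{in case (II)}.\end{cases}$$

*Proof.* Both integrals defining the inaccuracies equal the area between the graphs of $\mathcal H^-$ and $\mathcal H^+$. Linear substitutions in (4) give $I^+=\Phi(1)-\Phi(1/n)+(n-1)^2\Phi(1/n)$. The value $I^-$ is the area of a triangle, or the total area of trapezoids of widths $1/(k(k+1))$. □

To compare different powers, let $n\ge3$. For a continuous function $f$ on $[0,1]$ put $U(e)=f(1-e)+(n-1)f(e/(n-1))$ and

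$$S(f)=\int_0^cU(e)\,\mathrm de-\frac{2c}3U(c),\qquad T(f)=\frac n4f(1/n)-cf(1/2).$$

Both functionals vanish at $f(t)=t(1-t)$. The next lemma, proved in Appendix A, expresses them through $f'''$. We write $y_+=\max\{y,0\}$.

**Lemma 5.1.** Let $f$ be one of the functions (2) or the function $\psi(t)=-\frac12(1-t)^2\ln(1-t)$. Then $S(f)=\int_0^1Mf'''\,\mathrm dt$ and $T(f)=\int_0^1Nf'''\,\mathrm dt$, where

$$M(t)=\begin{cases}\frac16(n-1)^2\,t^2\,(\frac1n-t),&t\le\frac1n,\\[4pt]-\frac16(1-t)^2\,(t-\frac1n),&t\ge\frac1n,\end{cases}$$

$$N(t)=\begin{cases}\frac18\,c(n-2)\,t^2,&t\le\frac1n,\\[4pt]\frac18(2c-1)(1-t)^2-\frac c2(\frac12-t)_+^2,&t\ge\frac1n.\end{cases}$$

**Theorem 5.2.** Let $n\ge3$. In both families (2),

$$AI(e_B|H)\ge\frac c6=\frac{n-1}{6n},$$

with equality if and only if $\alpha=2$.

*Proof.* We have $I^+=S(\phi)+2ca_n/3$. In case (I), $I^-=ca_n/2$. In case (II), the convex function $\mathcal H^-$ lies below the broken line through $(0,0)$, $(\frac12,a_2)$ and $(c,a_n)$. The area under this line is $ca_n/2-T(\phi)$. Hence

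$$a_n\Big(AI(e_B|H)-\frac c6\Big)\ \begin{cases}=S(\phi)&\text{in case (I)},\\ \ge S(\phi)+T(\phi)&\text{in case (II)}.\end{cases}\tag{7}$$

This gives equality at $\alpha=2$. For $\alpha\ne2$ we show that the right side of (7) is positive. We use the fact that

$$\int_0^1K\rho\,\mathrm dt\ge\rho(\tau)\int_0^1K\,\mathrm dt\quad\text{if}\quad K(t)\big(\rho(t)-\rho(\tau)\big)\ge0\ \text{ on }(0,1).\tag{8}$$

*Case (I).* By (3), $\rho(t)=-t\phi'''(t)$ is positive and increasing. The function $K=-M/t$ changes from negative to positive at $\tau=1/n$. By (8) it suffices to show that $\int_0^1K\,\mathrm dt>0$.

The weight $(1-t)^2(t-1/n)$ on $[1/n,1]$ has mass $c^4/12$ and barycentre $1-3c/5\le3/5$. Jensen's inequality for $1/t$ therefore gives

$$6\int_0^1K\,\mathrm dt=\int_{1/n}^1\frac{(1-t)^2(t-1/n)}t\,\mathrm dt-\frac{c^2}{6n}\ge\frac{c^2}{36}\Big(5c^2-\frac6n\Big).$$

This is positive because $5c^2\ge20/9>2\ge6/n$.

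*Case (II).* By (3), $\rho(t)=(1-t)\phi'''(t)$ is positive and decreasing. Put $K=(M+N)/(1-t)$ and $\tau=\frac34-\frac1{2n}$, so that $\frac12<\tau<1$. The sum $M+N$ is positive on $(0,1/n]$. For $t\ge1/n$ it equals

$$\tfrac16(1-t)^2(\tau-t)-\tfrac c2(\tfrac12-t)_+^2,$$

so it is positive on $[\frac12,\tau)$ and negative on $(\tau,1)$. On $(\frac1n,\frac12)$ its second derivative is

$$\tfrac13(\tau-t)+\tfrac23(1-t)-c<1-t-c<0.$$

Being concave there and positive at both ends, it is positive on this interval too. Thus (8) applies, and again it suffices to show that $\int_0^1K\,\mathrm dt>0$.

Since $\psi'''(t)=1/(1-t)$, the contribution of $N$ to this integral is $T(\psi)$. The contribution of $M$ is at least $-\frac16\int_{1/n}^1(1-t)(t-1/n)\,\mathrm dt=-c^3/36$. Using $\ln(1+y)\ge2y/(2+y)$ with $y=1/(n-1)$, we obtain

$$\frac8c\int_0^1K\,\mathrm dt\ge(n-1)\ln\frac n{n-1}-\ln2-\frac{2c^2}9\ge\frac{2c}{1+c}-\frac{2c^2}9-\ln2.$$

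The last expression is concave in $c\in[\frac23,1]$. Its values at the endpoints are $\frac{284}{405}-\ln2$ and $\frac79-\ln2$. Both are positive, since $\ln2<0.7$. □

**Remark 5.1.** The assumption $n\ge3$ is necessary. For $n=2$ the two families coincide, and for $\alpha\neq1$ Theorem 5.1 gives

$$AI(e_B|H)=\frac{\alpha-1}{2(\alpha+1)(1-2^{1-\alpha})}-\frac14.$$

At $\alpha=5/2$ this is smaller than the value $1/12$ at $\alpha=2$, because $2^{-3/2}<5/14$.

**Remark 5.2.** The tables in [7] also suggest that the adjoint entropy is usually more accurate than the power entropy of the same order. This does not hold uniformly, and we make no claim of this kind. For $n=3$ and $\alpha=5/2$, Theorem 5.1 gives $AI(e_B|H)\approx0.1157$ for the power entropy and $\approx0.1168$ for the adjoint one.

## 6. INFORMATION BOUNDS FOR GENERAL LOSSES

In this section the extrema are taken over all losses $L\in\mathcal L$ and all experiments with $n$ states.

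**Theorem 6.1.** For $0\le R\le cL^+$,

$$\min_{R_B(\mathcal E)=R}H(\mathcal E)=\mathcal H^-\Big(\frac R{L^+}\Big),\qquad\max_{R_B(\mathcal E)=R}H(\mathcal E)=\mathcal H^+\Big(\min\Big\{\frac R{L^-},c\Big\}\Big).\tag{9}$$

For $0\le h\le a_n$,

$$\min_{H(\mathcal E)=h}R_B(\mathcal E)=L^-e^-(h),\qquad\max_{H(\mathcal E)=h}R_B(\mathcal E)=L^+e^+(h).\tag{10}$$

The same formulas hold for $L_B(p)$ and $H(p)$, with $H^\pm$ and their inverses in place of $\mathcal H^\pm$ and their inverses.

*Proof.* By Lemma 3.1, risk $R$ implies $R/L^+\le e_B\le\min\{R/L^-,c\}$. As $\mathcal H^\pm$ are increasing, Theorem 4.1 shows that the values in (9) are bounds. To attain them, take the constant loss with value $\lambda=L^+$ or $\lambda=\max\{L^-,R/c\}$ respectively, and an extremal experiment with error $R/\lambda$.

Similarly, (10) follows from Lemma 3.1 and the attainable bounds $e^-(h)\le e_B\le e^+(h)$, with equality for the constant losses $L^-$ and $L^+$. For decisions without data, use Theorem 4.2 in place of Theorem 4.1. □

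**Remark 6.1.** With $L^\pm=\Lambda\pm\Delta/2$, this gives Theorems 6.1 and 6.2 of [7] and their corollaries. Here $\Delta=L^+-L^-$, as in the proofs of [7], and the denominators printed there as $1\mp\Delta/2$ should read $\Lambda\mp\Delta/2$. We have also made explicit two conventions, without which the statements fail.

(i) Every wrong decision must have positive loss. Let $n=3$ and $L(2,1)=0$, and let all other wrong decisions cost $1$. A uniform prior and an uninformative observation then give $R_B=1/3$, while $H(\mathcal E)=a_3>\mathcal H^+(1/3)$.

(ii) Attainability on the whole domain refers to the class $\mathcal L$ rather than to each of its members. Indeed, $R_B=cL^+$ forces $e_B=c$, so almost all posteriors are uniform. Then $cL^+=R_B\le n^{-2}\sum_{i,j}L(i,j)$, which forces the constant loss $L^+$.

**Corollary 6.1.** Let $n\ge3$. In both families (2), the average inaccuracy of the estimate (10) of the Bayes risk satisfies

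$$\frac1{a_n}\int_0^{a_n}\big(L^+e^+(h)-L^-e^-(h)\big)\,\mathrm dh\ \ge\ \frac c6L^-+\frac c2(L^+-L^-),$$

with equality if and only if $\alpha=2$.

*Proof.* The left side equals

$$L^-AI(e_B|H)+\frac{L^+-L^-}{a_n}\int_0^{a_n}e^+(h)\,\mathrm dh.$$

The convex function $\mathcal H^-$ lies below its chord. Hence $e^+(h)\ge ch/a_n$, with equality when $\alpha=2$. Now apply Theorem 5.2. □

## APPENDIX A.

**Proof of Lemma 5.1.** Suppose first that $f\in C^3[0,1]$ and $f(0)=f(1)=0$.

(i) Since $U(0)=0$ and $U'(c)=0$, three integrations by parts give

$$S(f)=\frac16\int_0^ce^2(c-e)\,U'''(e)\,\mathrm de.$$

Here $U'''(e)=-f'''(1-e)+(n-1)^{-2}f'''(e/(n-1))$. Substituting $t=1-e$ in the first term and $t=e/(n-1)$ in the second yields the kernel $M$.

(ii) By Taylor's formula and $f(0)=f(1)=0$, there is a constant $\kappa$ such that

$$f(y)=\kappa\,y(1-y)+\frac12\int_0^1\big[(y-t)_+^2-y(1-t)^2\big]f'''(t)\,\mathrm dt.$$

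Applying $T$ in the variable $y$ removes the first term and yields the kernel

$$\tfrac n8(\tfrac1n-t)_+^2-\tfrac c2(\tfrac12-t)_+^2+\tfrac18(2c-1)(1-t)^2=N(t).$$

(iii) Each function $f$ in the lemma is continuous on $[0,1]$ and vanishes at the endpoints. It is smooth in $(0,1)$, with $|f'''(t)|\le C[t(1-t)]^{\gamma-3}$ for some $C$ and some $0<\gamma\le3$. For $0<\varepsilon\le1/4$, apply (i) and (ii) to

$$f_\varepsilon(t)=f\big(\varepsilon+(1-2\varepsilon)t\big)-(1-t)f(\varepsilon)-tf(1-\varepsilon).$$

As $\varepsilon\to0$, we have $f_\varepsilon\to f$ uniformly and $f_\varepsilon'''\to f'''$ pointwise on $(0,1)$. The point $\varepsilon+(1-2\varepsilon)t$ is at least as close to $\frac12$ as $t$ is, so $f'''_\varepsilon$ obeys the same bound as $f'''$. Both kernels are $O(t^2(1-t)^2)$, and dominated convergence completes the proof. □
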